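# The Price of Ordering the Latent Space of a Lipschitz Auto-Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent Wasserstein GAN (LWGAN) fits all latent dimensions at once and gives the desired dimension to its encoder as an input. We ask whether that input can be removed by truncating a single ordered code, as in principal component analysis. The data are a bi-Lipschitz image of the uniform distribution on an $r$-dimensional cube. We study the population mean reconstruction errors $\varepsilon_s$ at dimensions $s<r$, as the product $L$ of the encoder and generator Lipschitz constants tends to infinity. Every ordered code satisfies $\varepsilon_1\cdots\varepsilon_{s-1}\varepsilon_s^{r-s}\ge cL^{-s}$. To match the rates that separate encoders attain with budget $L$, an ordered encoder needs budget $L^{\log r+O(1)}$, and this suffices. For finitely many dimensions proportional to $r$, we determine the limiting region of achievable exponents as $r\to\infty$. For fixed $r$, a further, topological obstruction appears. Optimizing one coordinate after another gives exactly the exponent $1/r+\cdots+1/(r-s+1)$ at dimension $s$, whenever this sum is at most one.

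*Keywords*: auto-encoders, intrinsic dimension, Lipschitz maps, lower bounds, nested dropout, successive refinement

## 1 Introduction

An auto-encoder represents a random vector $X\in\mathbb R^p$ by a code $Q(X)\in\mathbb R^s$ and reconstructs it as $G(Q(X))$. The right value of $s$, which we call the rank, is rarely known. Several methods therefore train one model for all ranks and compare the resulting errors. They differ in whether the encoder is told the rank.

**Rank-aware encoders.** The LWGAN of Qiu, Gao and Wang (2024) estimates the intrinsic dimension $r$ by minimizing a penalized loss over $s$. Their Corollary 1 shows that the reconstruction error is positive for $s<r$, without a rate. Their generalization bound involves the product of the Lipschitz constants of $Q$ and $G$. Their algorithm shares one generator among the ranks, but uses an encoder $Q(x,e_s)$ that receives a one-hot description of $s$.

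**Ordered encoders.** Hierarchical nonlinear PCA (Scholz and Vigário, 2002), nested dropout (Rippel et al., 2014) and Matryoshka representations (Kusupati et al., 2022) compute one code and keep its first $s$ coordinates. Pham et al. (2022) learn these coordinates one after another. For linear auto-encoders with squared loss, ordering costs nothing and recovers PCA (Rippel et al., 2014). Talukder et al. (2026) continue the linear theory, and Zhan et al. (2026) discuss difficulties in training nonlinear ordered models. When a code is measured in bits, the corresponding problem is successive refinement (Equitz and Cover, 1991). Its cost under squared loss is at most half a bit per source coordinate (Lastras and Berger, 2001).

**Latent dimensions below $r$.** A continuous auto-encoder with $s<r$ has worst-case error bounded away from zero (Kvalheim and Sontag, 2025). Average errors behave differently, because space-filling constructions become available (Bailey and Telgarsky, 2018; Wang et al., 2025). Cohen et al. (2022) restrict such constructions by requiring Lipschitz encoders and decoders, and compare the resulting widths with metric entropy. These results concern one latent dimension at a time. We know of no earlier rates for the joint behavior of the errors of an ordered Lipschitz code.

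We show that ordering has a polynomial cost in the Lipschitz budget $L$, for data that are a bi-Lipschitz image of a uniform cube. There are three main conclusions.

1. An ordered encoder matches the rank-aware rates at all $s<r$ when its budget is raised from $L$ to $L^{\Lambda_r}$, and at no smaller power, where $\Lambda_r=\log r+O(1)$.
2. For finitely many ranks proportional to $r$, an explicit system of linear inequalities describes the achievable exponents as $r\to\infty$.
3. For fixed $r$, we find the exact exponents obtained by optimizing any list of ranks in increasing order, provided they are at most one. In particular, no ordered encoder is optimal at two distinct ranks up to $(r+1)/2$.

The same conclusions hold for the population LWGAN objective. Thus the rank input of LWGAN cannot be removed without changing the approximation rates, however large the networks are.

Section 2 formulates the problem, and Section 3 relates it to LWGAN. Section 4 states the results and credits the methods behind them. Section 5 lists what remains open. All proofs are in the appendix.

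## 2 Issues of Truncating a Latent Code

We use a quantitative version of the assumption that the data manifold has a global chart.

**Assumption 1.** $X=\psi(U)$, where $U$ is uniform on $[0,1]^r$, $r\ge2$, and $\psi:[0,1]^r\to\mathbb R^p$ is bi-Lipschitz onto its image $\mathcal X$.

This assumption is in force throughout. An *ordered auto-encoder with budget $L$* consists of an $L$-Lipschitz map $Q:\mathbb R^p\to\mathbb R^{r-1}$ and 1-Lipschitz maps $G_s:\mathbb R^s\to\mathbb R^p$ for $1\le s<r$. Its errors are
$$\varepsilon_s=\mathbb E\|X-G_s(Q_1(X),\dots,Q_s(X))\|.$$
Rescaling the latent space shows that only the product of the two Lipschitz bounds matters.

**Definition 1.** A vector $\alpha\in[0,\infty)^{r-1}$ is *achievable* if, for every $\delta>0$ and all sufficiently large $L$, some ordered auto-encoder with budget $L$ has $\varepsilon_s\le L^{-\alpha_s+\delta}$ for all $s<r$.

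The achievable set is closed. When exponents are specified at only some ranks, the others are taken to be zero. Let $\alpha_s^*$ be the largest exponent achievable at the single rank $s$. A rank-aware encoder attains all of $\alpha^*=(\alpha_1^*,\dots,\alpha_{r-1}^*)$, since it may use a different map at each rank.

**Definition 2.** The *price of ordering* is $\Lambda_r=\inf\{\Lambda>0:\alpha^*/\Lambda\text{ is achievable}\}$.

The three-dimensional cube already exhibits the problem. By Theorem 4 below, one coordinate permits error $L^{-1/3+o(1)}$, and two permit $L^{-1+o(1)}$. If the first coordinate attains its optimal rate, however, the best choice of a second coordinate gives only the exponent $5/6$.

## 3 The Ordered Latent Wasserstein GAN

Let $d\ge r-1$, let $A_s$ be the projection of $\mathbb R^d$ that sets the last $d-s$ coordinates to zero, and let $Z_0\sim N(0,I_d)$. Without the rank input, and with all 1-Lipschitz critics allowed, the population LWGAN loss at rank $s$ is
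$$\mathfrak F_s(G,Q)=\mathbb E\|X-G(A_sQ(X))\|+W_1\big(P_{G(A_sQ(X))},P_{G(A_sZ_0)}\big).$$
Here one generator $G:\mathbb R^d\to\mathbb R^p$ serves every rank.

**Proposition 1.** *The achievable set is unchanged if $\varepsilon_s$ is replaced by $\mathfrak F_s(G,Q)$ and the budget constraint by $\operatorname{Lip}(G)\operatorname{Lip}(Q)\le L$. With a separate encoder for each rank and a shared generator, these losses attain $\alpha^*$.*

Under this constraint, therefore, the whole cost in the exponents comes from sharing the encoder.

## 4 Theoretical Results

### 4.1 A joint lower bound

**Theorem 1.** *There is $c>0$, depending only on $r$ and $\psi$, such that every ordered auto-encoder with budget $L\ge1$ satisfies*
$$\varepsilon_1\varepsilon_2\cdots\varepsilon_{s-1}\,\varepsilon_s^{\,r-s}\ge cL^{-s},\qquad 1\le s<r.$$
*Consequently, with $\alpha_0=0$, every achievable vector satisfies*
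$$\sum_{i=1}^s(r-i)(\alpha_i-\alpha_{i-1})\le s,\qquad 1\le s<r.\tag{1}$$

Once the first $i-1$ coordinates locate $X$ to within $\varepsilon_{i-1}$, the next coordinate can vary by only about $L\varepsilon_{i-1}$. Accurate early coordinates thus reduce the useful range of the later ones. In (1), each coordinate supplies one unit of budget, and gaining one unit of exponent at rank $i$ costs $r-i$ units.

### 4.2 The price of ordering

**Theorem 2.** *For $1\le s<r$,*
$$\frac{s}{(\sqrt{r-s}+\sqrt2)^2}\le\alpha_s^*\le\frac{s}{r-s}.\tag{2}$$
*Moreover, $|\Lambda_r-\log r|\le C$ for an absolute constant $C$, where the logarithm is natural.*

The geometric mean of $\varepsilon_1,\dots,\varepsilon_{r-1}$ displays the gap directly. Theorem 1 bounds it below by $c/L$ for every ordered code. By (2), a rank-aware encoder makes it $L^{-\log r+O(1)}$.

The construction for the upper bounds stretches each data coordinate by a staircase function and then applies a random matrix. It draws on digit-based dimension reduction (Shannon, 1949) and on projections of sets with small difference sets (Olson and Robinson, 2010). Coordinates that fall on a steep part of a staircase are treated as a sparse continuous component, as in analog compression (Wu and Verdú, 2010).

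### 4.3 The achievable region in high dimension

For ranks proportional to $r$, inequality (1) is asymptotically the only obstruction.

**Theorem 3.** *Fix $0<\pi_1<\dots<\pi_m<1$ and $0=a_0<a_1<\dots<a_m$. If*
$$\sum_{i=1}^k(1-\pi_i)(a_i-a_{i-1})<\pi_k,\qquad k=1,\dots,m,\tag{3}$$
*then for all sufficiently large $r$, the exponents $a_k$ are jointly achievable at the ranks $\lfloor\pi_kr\rfloor$. If any inequality in (3) is strictly reversed, they are not achievable for large $r$.*

One rank $\lfloor\pi r\rfloor$ has limiting exponent $\pi/(1-\pi)$. Imposing equality in (3) along an increasingly fine grid gives $-\log(1-\pi)$ instead.

### 4.4 Exact exponents in fixed dimension

For ranks $0=s_0<s_1<\dots<s_m<r$, define
$$\beta_k=\sum_{i=1}^k\frac{s_i-s_{i-1}}{r-s_i+1}.$$

**Theorem 4.** *At the ranks $s_1,\dots,s_m$ the following hold.*

*(a) If $(\beta_1,\dots,\beta_{m-1},a)$ is achievable, then $a\le\beta_m$.*

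*(b) The vector $(\min\{\beta_1,1\},\dots,\min\{\beta_m,1\})$ is achievable.*

Taking one rank, two ranks, or consecutive ranks gives the following.

**Corollary 1.** *(a) Let $1\le k<s\le(r+1)/2$. Among ordered codes attaining $\alpha_k^*$ at rank $k$, the best exponent at rank $s$ is*
$$\frac{k}{r-k+1}+\frac{s-k}{r-s+1}<\frac{s}{r-s+1}=\alpha_s^*.$$

*(b) Maximize $\alpha_1$, then maximize $\alpha_2$ subject to that choice, and so on. Then*
$$\alpha_s=\frac1r+\frac1{r-1}+\dots+\frac1{r-s+1}$$
*for every $s<r$ for which this sum is at most one.*

Part (b) covers the first $(1-1/e)r+O(1)$ ranks.

The denominators in Theorem 4 exceed those suggested by (1), because a continuous encoder must also connect the regions that it separates. The proof of part (a) adapts the filling method behind Gromov's waist and overlap theorems (Gromov, 1983, 2010), with averaging in the spirit of Federer and Fleming (1960). We run it over many scales and use a different truncation of the code in each codimension. Part (b) collapses nested cubes onto a tree, a device used by Kaufman (1979) and Alpert and Guth (2015). Further codes are then attached to the edges and leaves.

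## 5 Conclusion

Below the intrinsic dimension, Lipschitz auto-encoders lack the nesting property of PCA. Under Assumption 1, removing the rank input raises the required budget to the power $\log r+O(1)$.

Two questions remain open. We have not proved that $\beta_m$ is attained when it exceeds one, because the construction for Theorem 4 has an additional error term $1/L$. We have also not determined the full achievable region for fixed $r$. All results concern population approximation, and $L\to\infty$ is taken before $r\to\infty$. They do not address sampling error or training dynamics.

## References

Alpert, H. and Guth, L. (2015). A family of maps with many small fibers. *J. Topol. Anal.*, 7.

Bailey, B. and Telgarsky, M. (2018). Size-noise tradeoffs in generative networks. *NeurIPS*.

Cohen, A., DeVore, R., Petrova, G., and Wojtaszczyk, P. (2022). Optimal stable nonlinear approximation. *Found. Comput. Math.*, 22.

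Equitz, W. and Cover, T. (1991). Successive refinement of information. *IEEE Trans. Inform. Theory*, 37.

Federer, H. and Fleming, W. (1960). Normal and integral currents. *Ann. of Math.*, 72.

Gromov, M. (1983). Filling Riemannian manifolds. *J. Differential Geom.*, 18.

Gromov, M. (2010). Singularities, expanders and topology of maps, Part 2. *Geom. Funct. Anal.*, 20.

Kaufman, R. (1979). A singular map of a cube onto a square. *J. Differential Geom.*, 14.

Kusupati, A. et al. (2022). Matryoshka representation learning. *NeurIPS*.

Kvalheim, M. and Sontag, E. (2025). Autoencoding dynamics: topological limitations and capabilities. arXiv:2511.04807.

Lastras, L. and Berger, T. (2001). All sources are nearly successively refinable. *IEEE Trans. Inform. Theory*, 47.

Olson, E. and Robinson, J. (2010). Almost bi-Lipschitz embeddings and almost homogeneous sets. *Trans. Amer. Math. Soc.*, 362.

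Pham, C.-H., Ladjal, S., and Newson, A. (2022). PCA-AE: principal component analysis autoencoder for organising the latent space of generative networks. *J. Math. Imaging Vision*, 64.

Qiu, Y., Gao, Q., and Wang, X. (2024). Adaptive learning of the latent space of Wasserstein generative adversarial networks. arXiv:2409.18374.

Rippel, O., Gelbart, M., and Adams, R. (2014). Learning ordered representations with nested dropout. *ICML*.

Scholz, M. and Vigário, R. (2002). Nonlinear PCA: a new hierarchical approach. *ESANN*.

Shannon, C. (1949). Communication in the presence of noise. *Proc. IRE*, 37.

Talukder, A., Chlenski, P., and Pe'er, I. (2026). Objective-specific privileged bases via full-prefix Matryoshka learning. arXiv:2605.09160.

Wang, K., Niu, H., Wang, Y., and Li, D. (2025). Deep generative models: complexity, dimensionality, and approximation. arXiv:2504.00820.

Wu, Y. and Verdú, S. (2010). Rényi information dimension: fundamental limits of almost lossless analog compression. *IEEE Trans. Inform. Theory*, 56.

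Zhan, Q., Zhou, Z., Wang, Z., and Shen, L. (2026). PCAE: learning ordered representations in latent space for intrinsic dimension estimation via principal component autoencoder. arXiv:2601.19179.

## Appendix A. Proof of Theorems

Constants $c,C$ do not depend on $L$, but may depend on $r$ and on fixed parameters such as $\delta$. Constants implied by $O(\delta)$ do not depend on $\delta$.

Kirszbraun's theorem extends a Lipschitz map between subsets of Euclidean spaces without increasing its constant. Applied to $\psi$ and $\psi^{-1}$, it lets us assume $X=U$ in Theorems 1–4, at the cost of constant factors. Factors $L^{O(\delta)}$ in budgets or errors do not affect achievability when $\delta$ is arbitrary.

All our decoders come from the following form of McShane's extension formula.

**Lemma 1.** *Suppose $\rho\ge0$ and $\|x-y\|\le\rho(x)+\rho(y)+D\|Q(x)-Q(y)\|$ on $[0,1]^r$. Then some $\sqrt rD$-Lipschitz map $G$ satisfies $\|x-G(Q(x))\|\le\sqrt r\rho(x)$ for all $x$.*

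*Proof.* Define the $j$th component of $G(z)$ as $\inf_y\{y_j+\rho(y)+D\|z-Q(y)\|\}$. It is $D$-Lipschitz, and at $z=Q(x)$ it lies between $x_j-\rho(x)$ and $x_j+\rho(x)$. ∎

### A.1 Proof of Proposition 1

The loss $\mathfrak F_s$ dominates its reconstruction term, which gives one inclusion.

Conversely, take an ordered auto-encoder, and project its decoders onto a fixed ball containing $\mathcal X$. Fix $\eta>0$ and let $Z\sim N(0,1)$. Choose a Lipschitz curve $g$ in the ball with $W_1(P_{g(Z)},P_X)\le\eta$. A piecewise linear curve that rests at the atoms of a finite approximation to $P_X$ will do. Choose $A\ge\max\{1,\operatorname{Lip}(g)\}$ and $T>0$ with $\mathbb P(Z>T)\le\eta$.

Translate the code so that its $r-1$ coordinates exceed $AT+1$ on $\mathcal X$, adjust the decoders accordingly, and pad the code with zeros. Define $G_0=G_s$ on $A_sQ(\mathcal X)$ for $s<r$, and $G_0(z)=g(z_1/A)$ on $\{z_1\le AT\}$. These sets are at mutual distance at least one and $G_0$ is bounded, so $G_0$ is $C$-Lipschitz. Extend it with values in the ball.

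The pair $(G_0(A\,\cdot),Q/A)$ has Lipschitz product at most $CL$ and satisfies $\mathfrak F_s\le2\varepsilon_s+C\eta$. The same argument applies when each rank has its own encoder. ∎

### A.2 Proof of Theorem 1

A decoder may ignore coordinates, so we may assume $\sqrt r\ge\varepsilon_1\ge\dots\ge\varepsilon_s$. For $0<\eta<1$, put $\rho_i=2s(\varepsilon_i+\eta)$, with $\varepsilon_0=\sqrt r$. By Markov's inequality, the set $E$ on which the rank-$i$ error is at most $\rho_i$ for all $1\le i\le s$ has volume at least $1/2$.

Partition each latent axis into intervals of length $\rho_s$. The points of $E$ whose first $i-1$ code coordinates lie in prescribed intervals form a set of diameter at most $C\rho_{i-1}$. On this set, $Q_i$ meets at most $CL\rho_{i-1}/\rho_s$ intervals. Prescribing all $s$ intervals leaves a set of diameter at most $C\rho_s$. Hence
$$\frac12\le C\rho_s^r\prod_{i=1}^s\frac{L\rho_{i-1}}{\rho_s}.$$
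Let $\eta\to0$. Taking exponents gives $\sum_{i<s}\alpha_i+(r-s)\alpha_s\le s$, which is (1). ∎

### A.3 Staircase encoders

Fix an integer $K$ and numbers $\lambda_{g,l}\ge0$ for $1\le g\le m$ and $1\le l\le K$. For an integer $b\ge2$ and $0<t<1/2$, define
$$\sigma(v)=\lfloor v\rfloor+\frac{(\{v\}-1+t)_+}{t},\qquad \sigma_l(v)=b^{-l}\sigma(b^lv)\quad(1\le l\le K),$$
where $\{v\}$ is the fractional part. Put $\sigma_0=0$ and $\sigma_{K+1}(v)=v$.

Call $v\in[0,1)$ *exceptional* if $\{b^lv\}>1-t$ for some $1\le l\le K$. The exceptional set has measure at most $Kt$. Outside it, $\sigma_l(v)$ is the base-$b$ expansion of $v$ truncated after $l$ digits, for $l\le K$.

Let $w_{g,l}=b^{\lambda_{g,l}+\dots+\lambda_{g,K}}$ and $w_{g,K+1}=1$, and set
$$\gamma_g(v)=\sum_{l=1}^{K+1}w_{g,l}(\sigma_l-\sigma_{l-1})(v)=v+\sum_{l=1}^K(w_{g,l}-w_{g,l+1})\sigma_l(v).$$
On $[0,1]$, this function is bounded by $w_{g,1}$ and is $(w_{g,1}/t)$-Lipschitz. Each $\sigma_l$ is monotone and within $b^{-l}$ of the identity, so
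$$|\gamma_g(v)-\gamma_g(v')|\ge w_{g,l}\big(|v-v'|-2b^{-l}\big),\qquad 1\le l\le K+1.\tag{4}$$

Let $M_g$ be independent $n_g\times r$ standard Gaussian matrices, with $s=\sum_gn_g<r$. Applying $\gamma_g$ coordinatewise, define $Q(x)=(M_g\gamma_g(x))_{g\le m}$.

**Lemma 2.** *Let $J\ge0$ and $K'\le K$ be integers. Suppose that $n_g\ge2J$ for every $g$, and that*
$$\sum_g(n_g-2J)\lambda_{g,l}>r-s+2J(m-1),\qquad 1\le l\le K'.\tag{5}$$
*For a sufficiently large constant $C$ and all large $b$, the following holds with probability as close to one as desired. Every $\|M_g\|\le C$, and any $x,y\in[0,1)^r$ with at most $J$ exceptional coordinates each satisfy*
$$\|x-y\|\le Cb\|Q(x)-Q(y)\|+Cb^{-K'}.\tag{6}$$
*If $J=0$ and their digits first differ at level $l\le K'$, then also*
$$\|Q(x)-Q(y)\|\ge b^{-l}\min_gw_{g,l+1}.\tag{7}$$

*Proof.* For a set $B$ of $2J$ columns, let $M_{g,B}$ be the corresponding submatrix. With high probability, all $\|M_g\|\le C_1$ and all $M_{g,B}$ have least singular value at least $1/C_1$, for a large constant $C_1$.

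Fix $C_2$ much larger than $C_1$. We require that, for each $B$, each $l\le K'$, and each integer vector $v$ supported off $B$ with $0<\|v\|_\infty<b$, some $g$ satisfies
$$\operatorname{dist}(M_gv,\operatorname{range}M_{g,B})\ge C_2b^{-\lambda_{g,l}}.\tag{8}$$
These distances are independent over $g$. Each is $\|v\|$ times the norm of a standard Gaussian vector of dimension $n_g-2J$. For fixed $B$ and $l$, the failure probability is therefore at most
$$C\sum_v\prod_g\big(b^{-\lambda_{g,l}}/\|v\|\big)^{n_g-2J}\le Cb^{\,r-s+2J(m-1)-\sum_g(n_g-2J)\lambda_{g,l}},$$
which tends to zero by (5).

Given $x$ and $y$, choose $B$ to contain all their exceptional coordinates, and put $u_g=\gamma_g(x)-\gamma_g(y)$. Let $l$ be the first level up to $K'$ at which their digits off $B$ differ, with $l=K'+1$ if there is none.

If $l\le K'$, the part of $u_g$ off $B$ is $b^{-l}(w_{g,l}v+O(w_{g,l+1}))$, where $v$ is the vector of digit differences. Projecting away the range of $M_{g,B}$ and using (8) gives (7), for any $J$.

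In all cases, the part of $u_1$ off $B$ has norm at most $Cb^{1-l}w_{1,l}$. The singular value bound then gives $\|u_1\|\le C\|Q(x)-Q(y)\|+Cb^{1-l}w_{1,l}$. By (4),
$$\|x-y\|\le C\|Q(x)-Q(y)\|+Cb^{1-l}.$$
This is (6) if $l=K'+1$. Otherwise (7) bounds the last term. ∎

By Lemma 1, inequality (6) provides a $Cb$-Lipschitz decoder with mean error at most
$$C\big(b^{-K'}+t^{J+1}\big).\tag{9}$$
A union bound allows Lemma 2 to be applied simultaneously to finitely many selections of rows, each with its own $J$ and $K'$. In the next two subsections, $b=\lceil L^\delta\rceil$.

### A.4 Proof of Theorem 2

**One rank.** The upper bound in (2) follows from Theorem 1. For the lower bound, put
$$q=r-s,\qquad a=\frac{s}{(\sqrt q+\sqrt2)^2},\qquad \tau=\frac{\sqrt2}{\sqrt q+\sqrt2}.$$
Then $s=aq/(1-\tau)+2a/\tau$. Use one group of $s$ rows, with $t=L^{-\tau}$, $J=\lfloor a/\tau\rfloor$, $K=K'=\lfloor a/\delta\rfloor$ and $\lambda_l=(1-\tau)/a+\delta$. Condition (5) holds, the budget is $L^{1+O(\delta)}$, and (9) is at most $CL^{-a+\delta}$.

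**Lower bound on $\Lambda_r$.** At $s=r-1$, inequality (1) reads $\sum_i\alpha_i\le r-1$. Hence
$$\Lambda_r\ge\frac1{r-1}\sum_{q=1}^{r-1}\frac{r-q}{(\sqrt q+\sqrt2)^2}\ge\log r-C.$$

**Upper bound on $\Lambda_r$: large ranks.** Each $\Lambda_r$ is finite because $\alpha_1^*>0$, so assume $r\ge4$. We attain the errors $L^{-a_s+O(\delta)}$, where $a_s=s/(r-s)\ge\alpha_s^*$, with budget $L^{\log r+46+O(\delta)}$.

Let $k=\lfloor r/4\rfloor$, so that $r\le7k$. Take $1/\delta$ to be a multiple of $k$. Let $\widetilde Q$ be a staircase encoder with one group of $r-1$ rows, $t=L^{-8}$, $K=(r-1)/\delta$, and
$$\lambda_l=\begin{cases}7,&l\delta\le1,\\ (r-s+1)/s,&l\delta>1\text{ and }a_{s-1}<l\delta\le a_s.\end{cases}$$
Since $(a_s-a_{s-1})(r-s+1)/s=1/s+1/(r-s)$, for large $L$ we have
$$\log_Lw_1\le7+\sum_{r/2<s<r}\Big(\frac1s+\frac1{r-s}\Big)+O(\delta)\le\log r+8+O(\delta).$$

For $s\ge2k$, take the first $s$ rows, $K'=\lfloor a_s/\delta\rfloor$ and $J=\lfloor a_s/8\rfloor$. With $q=r-s$, every $l\le K'$ has $\lambda_l\ge(q+1)/s$. Thus
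$$(s-2J)\lambda_l\ge\Big(1-\frac1{4q}\Big)(q+1)>q,$$
and (9) gives the required error at all these ranks.

**Upper bound on $\Lambda_r$: small ranks.** We add a coarse code by a shear that the large ranks can undo. Let $E$ be the set of points with no exceptional coordinate. Its complement has volume at most $CL^{-8}$.

Split the first $1/\delta$ digit levels into $k$ equal consecutive blocks. Encode the $i$th block of all $r$ coordinates of $x$ by one integer $N_i(x)$, with $0\le N_i(x)<b^{r/(k\delta)}\le CL^7$. Write $N=(N_1,\dots,N_k)$ and $Y=(\widetilde Q_{k+1},\dots,\widetilde Q_{2k})$.

Lemma 2 applies to the rows of $Y$ with $J=0$ and $K'=1/\delta$. By (7), points $x,y\in E$ with $N(x)\ne N(y)$ satisfy $\|Y(x)-Y(y)\|\ge cw_1L^{-8}$. Put $A=2\sup\|\widetilde Q\|+\sqrt r\le Cw_1$. The rule $f(Y(x))=AN(x)$ therefore defines a $CL^{15}$-Lipschitz map on $Y(E)$. Extend it to $\mathbb R^k$ and set
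$$Q=\widetilde Q+(f\circ Y,0,\dots,0).$$

Let $s\le k$ and $x,y\in E$. If $N_i(x)\ne N_i(y)$ for some $i\le s$, then $|Q_i(x)-Q_i(y)|\ge\sqrt r$. Otherwise $\|x-y\|\le CL^{-s/k}$. Lemma 1 gives error $CL^{-s/k}\le CL^{-a_s}$. The rank-$k$ decoder also serves the ranks $k<s<2k$, where $a_s\le1$.

For $s\ge2k$, subtracting $f(Y)$ recovers the first $s$ coordinates of $\widetilde Q$ by a $CL^{15}$-Lipschitz map. The total budget is at most $Cw_1L^8\cdot L^{15}\cdot L^{15}b$, as claimed. ∎

### A.5 Proof of Theorem 3

Put $s_k=\lfloor\pi_kr\rfloor$ and $\pi_0=s_0=0$. An exponent achieved at $s_k$ is also achieved at all larger ranks. Thus (1) gives $\sum_{i\le k}(r-s_i)(a_i-a_{i-1})\le s_k$, which proves the negative assertion.

Assume (3). There are $\tau>0$ and numbers $y_{g,i}\ge0$, zero for $g>i$, such that
$$\sum_iy_{g,i}\le1-\tau,\qquad \sum_{g\le i}(\pi_g-\pi_{g-1})y_{g,i}>(1-\pi_i)(a_i-a_{i-1}).$$
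To see this, give group $g$ a supply $(1-\tau)(\pi_g-\pi_{g-1})$, and meet slightly enlarged demands in increasing order of $i$. By (3), the available supply never runs out if $\tau$ is small.

Use groups of sizes $n_g=s_g-s_{g-1}$. Take $t=L^{-\tau}$, $J=\lceil a_m/\tau\rceil$, $K=\lfloor a_m/\delta\rfloor$, and
$$\lambda_{g,l}=\frac{y_{g,i}}{a_i-a_{i-1}}\qquad\text{when }a_{i-1}<l\delta\le a_i.$$
At rank $s_k$, use the first $k$ groups and $K'=\lfloor a_k/\delta\rfloor$. Consider a level belonging to some $i\le k$. After division by $r$, the left side of (5) has a limit exceeding $1-\pi_i$, while the right side tends to $1-\pi_k$.

Hence Lemma 2 applies for all $r$ above a threshold independent of $\delta$. The budget is $L^{1+O(\delta)}$, and (9) gives the required errors. ∎

### A.6 Proof of Theorem 4(a)

We work on the torus $\mathbb T=(\mathbb R/2\mathbb Z)^r$ with normalized volume. Let $F:\mathbb T\to[0,1]^r$ be the coordinatewise folding map, which is 1-Lipschitz and preserves volume. Replace $Q$ by $Q\circ F$, and put
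$$e_s(x)=\|F(x)-G_s(Q_1(x),\dots,Q_s(x))\|.$$
We may assume that $Q$ is smooth, since mollification preserves its Lipschitz bound and changes the $e_s$ arbitrarily little.

For a smooth $j$-form $\xi$ on $\mathbb T$, define the seminorm
$$N_h(\xi)=h^{1-j}\sup_\Pi\int_{\mathbb T}\Big|\int_{x+\Pi}\xi\Big|\,dx.$$
The supremum is over oriented $j$-dimensional parallelepipeds $\Pi$ with edges of length at most $h$. Clearly $N_h(\xi)\le h\int|\xi|$, with equality for $j=0$.

**Lemma 3.** *There is $c_0=c_0(r)>0$ with the following property. Let $j<r$, let $h\le1$, and let $B\ge2$ be an integer. Suppose that a measurable set $Y$ is covered by $n$ balls of radius $\rho$, where $n(B\rho/h)^{r-j}\le c_0$. Then*
$$N_h(\xi)\le2h\int_{\mathbb T\setminus Y}|\xi|+4jN_{h/B}(\xi)+2hN_h(d\xi).$$

*Proof.* Fix $x$ and $\Pi$, and choose $v$ uniformly in the ball of radius $h/B$. The set $x+v+\Pi$ meets a given ball of radius $\rho$ only if $v$ is within $\rho$ of one of boundedly many affine $j$-planes. This has probability at most $C(B\rho/h)^{r-j}$. Hence $x+v+\Pi$ misses $Y$ with probability at least $1/2$.

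For such $v$, apply Stokes' theorem to the prism between $x+\Pi$ and $x+v+\Pi$. It bounds $|\int_{x+\Pi}\xi|$ by the sum of the absolute values of:

- the integral of $\mathbf 1_{\mathbb T\setminus Y}\xi$ over $x+v+\Pi$;
- the integrals of $\xi$ over the $2j$ sides;
- the integral of $d\xi$ over the prism.

Thus $|\int_{x+\Pi}\xi|$ is at most twice the average of this sum over all $v$. Each side splits into $B^{j-1}$ parallelepipeds with edges at most $h/B$. Integrate in $x$ and multiply by $h^{1-j}$. ∎

Let $S=s_m$. Put $d_j=s_k$ for $s_{k-1}\le j<s_k$, and $d_S=S$. We prove that, for all $R_0,\dots,R_S\in[1,L]$,
$$1\le CL^{r\delta}\sum_{j=0}^S\varepsilon_{d_j}R_j^{(d_j-j)/(r-d_j)}\prod_{i<j}\frac L{R_i}+\frac CL.\tag{10}$$

Set $B=\lceil L^\delta\rceil$, $K=\lceil r/\delta\rceil$, $h_l=B^{-l}$, and $N=\max_{0\le l\le K}N_{h_l}$. For a small constant $c$, let
$$\theta_j=cB^{-r}R_j^{-(d_j-j)/(r-d_j)},\qquad w=h_K\min_j\theta_j.$$
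Define functions on $\mathbb T$ by
$$\Psi_{S+1}=0,\qquad \Psi_j=e_{d_j}/\theta_j+h_K+(L/R_j)\Psi_{j+1}.$$

Fix a smooth probability density supported in $[-w,w]$. For an axis-parallel cube $E\subset\mathbb R^{d_j}$, let $\varphi_E$ be its indicator convolved with this density in each coordinate. We regard $\varphi_E$ as a function of the first $d_j$ code coordinates.

**Claim.** *Let $0\le j\le S$ and $\omega=d(\varphi_{E_0}\circ Q)\wedge\dots\wedge d(\varphi_{E_{j-1}}\circ Q)$, with arbitrary cubes $E_i\subset\mathbb R^{d_i}$. Then $N(\omega)\le C\int|\omega|\Psi_j$.*

We use downward induction on $j$. Take nested cubical grids in $\mathbb R^{d_j}$ with side lengths $R_jh_l$, for $0\le l\le K$, and translate them by a common uniform random shift. Put
$$\xi_E=(\varphi_E\circ Q)\,\omega,\qquad \Sigma_l=\sum_{E\text{ of level }l}N_{h_l}(\xi_E).$$
At each level the $\varphi_E$ sum to one, and each $\varphi_E$ is the sum of those of its children. In particular, $N_{h_l}(\omega)\le\Sigma_l$ and $\Sigma_K\le h_K\int|\omega|$.

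Fix $E$ of level $l<K$. Wherever $\omega\ne0$, at least $j$ distinct coordinates among $Q_1,\dots,Q_{d_j}$ are each within $w$ of one of $2j$ fixed values. Wherever $\xi_E\ne0$, the truncated code is also within $Cw$ of $E$. Its possible values are therefore covered by $C(R_j/\theta_j)^{d_j-j}$ balls of radius $\theta_jh_l$.

Since $G_{d_j}$ is 1-Lipschitz, the set
$$Y=\{\xi_E\ne0,\ e_{d_j}\le\theta_jh_l\}$$
is covered by $C(R_j/\theta_j)^{d_j-j}$ balls of radius $2\theta_jh_l$. The choice of $\theta_j$ makes Lemma 3 applicable. Summing its conclusion over $E$ gives
$$\Sigma_l\le2\int|\omega|\frac{e_{d_j}}{\theta_j}+4j\Sigma_{l+1}+2h_l\sum_EN(d\xi_E).\tag{11}$$

If $j=S$, then $d\xi_E=0$, because it is pulled back from an $(S+1)$-form on $\mathbb R^S$. If $j<S$, the induction hypothesis applies to $d\xi_E=\pm\,\omega\wedge d(\varphi_E\circ Q)$ and gives
$$N(d\xi_E)\le CL\int|\omega|\,\|\nabla\varphi_E(Q)\|\,\Psi_{j+1}.$$
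For fixed $z$, the average of $\sum_E\|\nabla\varphi_E(z)\|$ over the shift is at most $2d_j/(R_jh_l)$, the ratio of the surface area of a grid cube to its volume. So (11) yields
$$\mathbb E\Sigma_l\le C\int|\omega|\Psi_j+4j\,\mathbb E\Sigma_{l+1}.$$
Since $K$ is independent of $L$, iterating proves the claim.

For $j=0$ we have $\omega=1$ and $N(\omega)=1$. Expanding $\Psi_0$ and using $L^Sh_K\le1/L$ proves (10).

Now suppose that $(\beta_1,\dots,\beta_{m-1},a)$ is achievable with $a>\beta_m$. For small $\eta>0$, put $\eta_j=\eta(2r)^j$ and choose
$$L/R_j=L^{1/(r-d_j+1)+\eta_j}.$$
Up to $O(\delta)$, the exponent of $L$ in a term $j<S$ of (10) is at most
$$\sum_{i<j}\eta_i-\eta_j\frac{d_j-j}{r-d_j}<0.$$
For $j=S$ it is at most $\beta_m-a+\sum_{i<S}\eta_i$, which is negative for small $\eta$. Taking $\delta$ small and then $L\to\infty$ contradicts (10). ∎

### A.7 Proof of Theorem 4(b)

Again let $S=s_m$. For $1\le i\le S$, let $s(i)$ be the smallest listed rank that is at least $i$. Put
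$$q_i=r-s(i),\qquad D_i=L^{q_i/(q_i+1)},\qquad H_{i,s}(W)=\prod_{j=i}^s\min\{W,D_j\}^{-1/q_j}.$$
The $D_i$ are nonincreasing, and $H_{1,s_k}(L)=L^{-\beta_k}$. The function $\log(WH_{i,s}(W))$ is convex in $\log W$, so
$$uH_{i,s}(u)\le1+WH_{i,s}(W),\qquad 1\le u\le W.\tag{12}$$

Fix linear forms $\ell_1,\dots,\ell_S$ on $\mathbb R^r$ whose coefficient matrix has no vanishing square minor. Let $\mathcal K_n$ be the union of the $n$-dimensional faces of $[0,1]^r$, with $n$-dimensional volume. The next lemma constructs codes with an adjustable amplitude $W$, which allows them to be switched off continuously. The set $I$ lists linear forms already known to the decoder.

**Lemma 4.** *Fix $\delta>0$, $1\le i\le S+1$ and $I\subset\{1,\dots,i-1\}$, and let $n=|I|+r-i+1$. For large $L$, there are a map $T=(T_i,\dots,T_S)$ on $\mathcal K_n\times[0,L]$ and, for each listed rank $s\ge i-1$, a measurable function $\rho_s\ge0$ on the same set, with the following properties.*

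*(i) $T$ is $CL$-Lipschitz in $x$ and $C$-Lipschitz in $W$. It vanishes if $W=0$ or $x\in\mathcal K_{n-1}$, and $T_i\ge0$.*

*(ii) Put $\Phi_s(x,W)=\big(W,\ell_I(x),(T_j(x,W)+\ell_j(x))_{i\le j\le s}\big)$. If*
$$\|\Phi_s(x,W)-\Phi_s(y,W')\|\le c\|x-y\|,\tag{13}$$
*then $\|x-y\|\le\rho_s(x,W)+\rho_s(y,W')$.*

*(iii) For $1\le W\le L$,*
$$\int_0^W\!\!\int_{\mathcal K_n}\rho_s(x,u)\,dx\,du\le CL^{O(\delta)}\big(1+WH_{i,s}(W)\big).$$

To deduce the theorem, take $i=1$ and $I=\varnothing$. By (iii) and Markov's inequality, one value $W\in[0,L]$ satisfies
$$\int\rho_{s_k}(x,W)\,dx\le CL^{O(\delta)}(L^{-\beta_k}+L^{-1})\quad\text{for all }k.$$
Apply Lemma 1 to the truncations of $Q=T(\cdot,W)+\ell$.

*Proof of Lemma 4.* When $s=i-1$, we always take $\rho_s=\sqrt r$. This settles $i=S+1$, and we proceed by downward induction. Write
$$k=s(i)-i+1,\qquad q=q_i,\qquad D=D_i,\qquad t=D/L=D^{-1/q}.$$
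Let $(T',\rho')$ be the objects for $(i+1,I)$, defined on $\mathcal K_{n-1}$. Let $(T'',\rho'')$ be those for $(s(i)+1,I\cup\{i,\dots,s(i)\})$, defined on $\mathcal K_n$. Missing output coordinates are filled with zeros.

We choose constants in the following order: large integers $M$ and $b$, small $\kappa$ and $\kappa'$, large $A$, and small $c$. Finally, $L$ is taken large.

**Step 1: a colored tree of cubes.** Let $\mu=c_1b^{-(k+q)/k}$, where $c_1>0$ is small and independent of $b$. Choose $b$ so that
$$b^{-(1+\delta)q/k}\le\mu b\le1/2.\tag{14}$$

The cubes of level zero are the $n$-faces. The *collar* of a level-$l$ cube consists of its points within $t\mu^l$ of its relative boundary. The remainder is its *core*, which we divide into $b^n$ equal children. Common boundary points are assigned arbitrarily. For large $L$, the side lengths satisfy $b^{-l}/2\le h_l\le b^{-l}$.

Give the level-zero cubes distinct colors. In each of them, select $k+q=n-|I|$ coordinate directions. Color a child by its indices within its parent in these directions, together with its other indices modulo $M$. At most $Cb^{k+q}$ colors are needed, with $C$ independent of $b$.

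The forms $\ell_I$ and the selected coordinates together form a coordinate system on the face. Therefore, if $M$ is large, points in distinct children of one cube with the same color satisfy
$$\|x-y\|\le C\|\ell_I(x-y)\|.\tag{15}$$

**Step 2: a drawing of the tree.** Let $k'=\max\{k,2\}$. Put $\Omega=[0,1]\times[-\kappa,\kappa]^{k-1}$ if $k\ge2$, and $\Omega=[0,1]\times[-\kappa,\infty)$ if $k=1$. For each color $a$, we construct a polygonal arc $\Gamma_a:[0,1]\to\mathbb R^{k'}$ from $0$ to a point $p_a$. The sets $\Gamma_a([0,1])\cup(p_a+\mu\Omega)$ will lie in $\Omega$ and meet only at $0$.

First let $\kappa=1$. Choose distinct $p_a$ on a grid of spacing $4\mu$ in $[1/2,3/4]\times[-1/4,1/4]^{k-1}$, or in $[1/2,3/4]\times\{0\}$ if $k=1$. There are enough grid points when $c_1$ is small. Assign to $p_a$ a lane parallel to the first axis, displaced from its row in the negative second direction. The displacements lie in $(\mu,2\mu)$ and increase strictly along each row.

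The arc goes straight from $0$ to its lane at first coordinate $1/4$. It follows the lane until first coordinate $p_{a,1}-\mu$, and then goes straight to $p_a$. Later arcs in a row pass below all earlier arcs and boxes, which gives the required disjointness. Parametrize each arc so that its first coordinate is $\theta p_{a,1}$. For general $\kappa$, multiply all other coordinates by $\kappa$. Their slopes are then at most $C\kappa$.

Thicken $\Gamma_a(\theta)$ by $C\kappa'\theta$ in these other coordinates, and let $\Omega_a$ be the union of the thickened arc with $p_a+\mu\Omega$. For small $\kappa'$, we have $\Omega_a\subset\Omega$ and
$$\|z-z'\|\ge c_2z_1\qquad(z\in\Omega_a,\ z'\in\Omega_{a'},\ a\ne a').\tag{16}$$
Indeed, near $0$ these sets are cones separated by positive angles, and elsewhere they are a positive distance apart. We identify $\mathbb R^{k'}$ with the code coordinates $i,\dots,i+k'-1$, discarding any index above $S$.

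**Step 3: the encoder.** Put $V=\min\{W,D\}$. We use only the levels $l\ge0$ for which $W_l=A(\mu b)^{-l}\le D$. There are $O(\log L)$ of them. For $W>W_0$, let $l(W)$ be the last used level with $W_l<W$. Then $V\mu^l\ge Ah_l$ for $l\le l(W)$.

Let $E$ be a cube of level $l$ and color $a$. For $x\in E$, put
$$\theta=\min\Big\{1,\frac{\operatorname{dist}(x,\partial E)}{t\mu^l}\Big\},\qquad u=\frac{\kappa'V\mu^l}{h_l}\min\{\theta,1-\theta\}.$$
For $x$ in the collar, project $x$ radially onto $\partial E$ and rescale $E$ to its level-zero face. This gives a point $\bar x\in\mathcal K_{n-1}$. The contribution of $E$ to $T$ is
$$\min\{1,(W-W_l)_+\}\,\big[V\mu^l\Gamma_a(\theta)+h_lT'(\bar x,u)\big]$$
on $E$, and zero elsewhere. The term involving $T'$ is zero on the core, where $u=0$.

On the core of each cube of level $l=l(W)$, add the *leaf term* $bh_{l+1}T''(\hat x,v(W))$. Here $\hat x$ is obtained by rescaling the core to its face, and $v(W)$ is the distance from $W$ to the nearest used threshold. Let $T$ be the sum of all these terms.

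Each term vanishes at the boundary of its spatial domain, and leaf terms vanish when $l(W)$ changes. Locally at most one term varies with $x$, and it is $CL$-Lipschitz because $V/t\le L$. The Lipschitz bound in $W$ follows from $\sum_l\mu^l\le2$ and $(W_l+1)\mu^l\le Cb^{-l}$. Only the arcs contribute to $T_i$. This proves (i).

**Step 4: decoding.** Call $W$ *regular* if $W>W_0$ and $v(W)>2$. For other $W$, set $\rho_s=\sqrt r$. For regular $W$, set
$$\rho_s(x,W)=Ch_l\Big[\rho'_s(\bar x,u)+\mathbf 1\Big\{\min(\theta,1-\theta)\le\frac{Ch_l}{V\mu^l}\Big\}\Big]\tag{17}$$
on collars of level $l\le l(W)$. On cores of level $l=l(W)$, set $\rho_s(x,W)=h_l\rho''_s(\hat x,v(W))$.

Suppose that (13) holds with $W$ and $W'$ regular. For small $c$, we have $l(W)=l(W')$ and
$$\big\|(T_j(x,W)-T_j(y,W))_{i\le j\le s}\big\|\le(2+\|\ell\|)\|x-y\|.\tag{18}$$
Following $x$ and $y$ down the tree leads to one of four cases.

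*Case 1: both lie in the collar of one level-$l$ cube.* Coordinate $i$ of (18) gives $V\mu^l|\theta(x)-\theta(y)|\le C\|x-y\|$. Consequently, the other coordinates of $V\mu^l\Gamma_a(\theta)$ differ by at most $C\kappa\|x-y\|$. It also follows that
$$h_l|u(x,W)-u(y,W')|\le C\kappa'\|x-y\|,\qquad \|x-y-h_l(\bar x-\bar y)\|\le Ct\|x-y\|.$$
Hence $(\bar x,u(x,W))$ and $(\bar y,u(y,W'))$ satisfy (13) for $T'$ with constant $C(c+\kappa+\kappa'+t)$. Our choices make this smaller than the constant required for $T'$. The first term of (17) gives (ii).

*Case 2: both lie in one core of level $l(W)$.* On this core, $T$ is the leaf term plus $V$ times a fixed bounded vector. Coordinates $i,\dots,s(i)$ of (13) therefore control the additional linear forms required by $T''$. After rescaling, (13) holds for $T''$ with constant $Cc$, and induction gives (ii).

*Case 3: one point, say $x$, lies in the collar of a level-$l$ cube, and $y$ lies in its core.* Then
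$$T_i(y,W)-T_i(x,W)\ge V\mu^l(1-\theta(x))/2.$$
By (18), the indicator in (17) equals one at $x$. This suffices because $\|x-y\|\le Ch_l$.

*Case 4: they lie in distinct level-$l$ cubes, with a common parent or with $l=0$.* Again $\|x-y\|\le Ch_l$. By (15), the two cubes have different colors $a$ and $a'$. Subtract the common ancestors' contribution from $T(\cdot,W)$ and divide by $V\mu^l$. The first $k'$ coordinates of the two images then lie in $\Omega_a$ and $\Omega_{a'}$. This follows upward from the leaves, using $\Omega_a\subset\Omega$ and $\|T'(\bar x,u)\|\le Cu$. A leaf term contributes nothing to these coordinates if $k\ge2$, and only a nonnegative second coordinate if $k=1$.

If $s\ge i+k'-1$, then (16) and (18) give $z_1\le Ch_l/(V\mu^l)\le C/A$ for the image $z$ of $x$. Here $C$ is independent of $A$. Core points have $z_1\ge1/2$, so for large $A$ the point $x$ is in the collar. Since $\theta(x)\le2z_1$, the indicator in (17) equals one.

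The remaining possibility is $s=i$ and $k=1$. If either point is in the collar of its level-$l$ cube, (17) suffices because $\rho'_s=\sqrt r$. Otherwise their $i$th coordinates differ by at least $3V\mu^{l+1}\ge3\mu Ah_l$, which contradicts (18) for large $A$. This proves (ii).

**Step 5: the mean error.** The irregular amplitudes have total length $O(\log L)$, so their contribution satisfies (iii).

Fix a regular $W$, and put $V_l=V(\mu b)^l\in[1,V]$ for $l\le l(W)$. The level-$l$ collars have total volume at most $CtV_l/V$. On each collar, $(\bar x,\theta)$ has bounded density, and $u$ ranges over an interval starting at zero of length between $\kappa'V_l/2$ and $\kappa'V_l$. By induction and (12), the integral of (17) over all collars is at most
$$CL^{O(\delta)}\sum_lh_l\frac tV\big(1+V_lH_{i+1,s}(V_l)\big)\le CL^{O(\delta)}\Big(\frac tV+tH_{i+1,s}(V)\Big).$$
We have $t/V\le1/W$, $t\le V^{-1/q}$ and $H_{i+1,s}(V)=H_{i+1,s}(W)$. The last bound is therefore at most $CL^{O(\delta)}(1/W+H_{i,s}(W))$. By (12), integrating over amplitudes costs only a further logarithmic factor.

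For the leaves, (14) and the definition of $l(W)$ give $h_{l(W)}\le CL^{O(\delta)}V^{-k/q}$. Split the range of integration in (iii) at the thresholds. On a piece with right endpoint $W^+\le W$, the function $v$ is piecewise isometric, at most two-to-one, and bounded by $W^+$. By induction, the leaves contribute at most
$$CL^{O(\delta)}\min\{W^+,D\}^{-k/q}\big(1+W^+H_{s(i)+1,s}(W^+)\big)\le CL^{O(\delta)}\big(1+W^+H_{i,s}(W^+)\big).$$
Apply (12) and sum over the $O(\log L)$ pieces. This proves (iii), and completes the proof of Theorem 4. ∎
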